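\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\D}{{\cal D}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\spnewtheorem{Example}[theorem]{Example}{\bfseries}{\rmfamily}

\title{Optimal Random Testing of Equations\\ in Finite Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We show that every finite one-sorted algebra with at least two elements
has integers $b \geq 1$ and $k \geq 0$ with the following property.
The best probability with which one random assignment can be guaranteed
to refute an invalid equation in $n$ variables is
$\Theta(n^{-k}b^{-n})$.
Here, equations may have any length, and the assignment is drawn without
looking at them.
All pairs $(b,k)$ occur.
We give an explicit set of $b^n n^{O(1)}$ assignments that refutes all
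invalid equations, so certainty costs only a polynomial factor more.
For the \emph{uniform} distribution, the guaranteed probability is
bounded away from zero if $(b,k)=(1,0)$, and is exponentially small
otherwise.
\end{abstract}

\section{Introduction}

Drawing general conclusions from examples is a basic task of artificial
intelligence.
In equational logic, an example is an assignment of elements of a
concrete algebra to variables, and the conclusion is that an equation
holds under all assignments.
One counterexample refutes an equation for good.
It is much less obvious how many tests must pass before an equation
deserves to be believed.

Barzdin and Barzdin \cite{BB91} infer candidate axioms from samples, and
QuickSpec \cite{CSH10} does so from random tests.
Burghardt \cite{Bur02} recast the former method in terms of tree
grammars.
He observed that its guesses become theorems once the sample contains all
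$q^n$ assignments to $n$ variables in a $q$-element algebra, and he
proposed to replace proof search by tests in \emph{prototype algebras}.
This leaves open the range between a few tests, which guarantee nothing,
and all of them.
We determine the price of a guarantee for every finite algebra.
Throughout, algebras have one sort and at least two elements.
Equations may be arbitrarily long, and the tests may depend on the
algebra and on $n$, but not on the equation.

Answers are known for special algebras.
The model is the Schwartz--Zippel lemma \cite{Sch80,Zip79} for
polynomials of small degree over a field.
Polynomially many tests suffice in finite nilpotent groups \cite{BL04}
and in finite supernilpotent Mal'cev algebras \cite{AM10}.
In these algebras, each value of a term is even attained with probability
bounded away from zero \cite{NS07,KK20}.
All these results rest on a group-like structure.

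Our main result needs no structure at all.
We attach to each algebra a pair $(b,k)$ of integers, its \emph{type},
and prove that $\Theta(n^k b^n)$ random tests are necessary and
sufficient (Thm.~\ref{main}).
In particular, growth rates like $\log n$, $n^{3/2}$, $2^{\sqrt n}$, or
$(3/2)^n$ are impossible.
An explicit set of $b^n n^{O(1)}$ tests gives certainty.
The theorem applies to any class of formulas that is closed under
substituting variables for free variables, for instance to Horn clauses.

The closest earlier work known to us concerns a different quantity.
Zhuk \cite{Zhu19} proved that the number of generators of the powers of a
finite algebra grows either at most polynomially or at least
exponentially, using Chen's tuples with few \emph{switches} \cite{Che11}.
His argument can be adapted to yield the same bare alternative for tests,
and our Lemma~\ref{explicit} follows its idea.
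The exact order requires a different tool, a random process that absorbs
all but a bounded number of variables into a bounded core and is at risk
in only boundedly many steps (Lemma~\ref{random}).

As applications to equational theories, we show that all types occur
(Thm.~\ref{realize}), and we characterize the algebras that satisfy a
Schwartz--Zippel lemma for the uniform distribution
(Thm.~\ref{uniform}).
They include all supernilpotent algebras, with or without a Mal'cev term
(Cor.~\ref{super}).
In theorem proving, the cost of testing turns out to be the same, up to a
constant factor, for all finite prototypes of an equational theory
(Cor.~\ref{prototype}).
Polynomial test sets can be found mechanically whenever they exist,
provided the signature is finite (Cor.~\ref{compute}).
We do not determine the exact polynomial factor needed for certainty, nor
whether the type is computable.

Section~\ref{defs} fixes the notions and lists the results we use from the
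literature.
Section~\ref{tests} proves the main theorem.
Sections~\ref{equational} and~\ref{proving} contain the applications.

\section{Definitions and Notations}
\label{defs}

Let $A$ be a finite set with $q \geq 2$ elements, and let
$[n] := \{1,\ldots,n\}$.
Asymptotic notation refers to $n \to \infty$.
Its constants may depend on the algebra or class under consideration.

\begin{definition}[Relation, minor, closed class]
A relation on a finite set $V$ of variables is a set $D \subseteq A^V$ of
assignments, also called points.
For an arbitrary map $\pi: V \to W$ into a finite set, the relation
$$D^\pi := \{ y \in A^W \mid y \circ \pi \in D \}$$
is called a minor of $D$, cf.\ \cite{Pip02}.
A closed class is a nonempty class $\D$ of nonempty relations that
contains every nonempty minor of each of its members.
We write $\D_n$ for the set of its members on $V=[n]$.
\qed
\end{definition}

\begin{definition}[Counterexample sets]
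Let $\A$ be an algebra with domain $A$; its signature may be infinite.
The counterexample set of an equation $t_1=t_2$ over $V$ consists of all
$p \in A^V$ under which $t_1$ and $t_2$ have different values.
The equation is valid if this set is empty.
The class of all nonempty counterexample sets is denoted by $\D(\A)$.
\qed
\end{definition}

Passing to $D^\pi$ amounts to substituting $\pi(v)$ for each variable $v$.
Hence $\D(\A)$ is a closed class.
In the same way, a set of first-order formulas over a finite structure
yields a closed class if it is closed under substituting variables for
free variables and contains an invalid formula.

\begin{definition}[Test numbers]
A test set for $\D_n$ is a set $T \subseteq A^n$ that meets each
$D \in \D_n$.
Let $\tau(n)$ be the least size of a test set.
Let $\rho(n)$ be the least total weight of a function
$w: A^n \to [0,\infty)$ with $\sum_{x \in D} w(x) \geq 1$ for each
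$D \in \D_n$.
\qed
\end{definition}

Clearly $\rho(n) \leq \tau(n)$.
Normalizing $w$ shows that
$$1/\rho(n) = \max_\mu \; \min_{D \in \D_n} \mu(D),$$
where $\mu$ ranges over the probability distributions on $A^n$.
This is the best refutation probability that a single random test can
guarantee.

\begin{definition}[Conflict graph, type]
The conflict graph $G(D)$ of a nonempty relation $D$ on $V$ has the vertex
set $V$.
Two variables $u,v$ are adjacent if $p(u) \neq p(v)$ for all $p \in D$.

For $b,L \geq 1$ and $k \geq 0$, the graph $H(b,k,L)$ consists of $L$
disjoint cliques with $b$ vertices each, and of $k$ further vertices,
called apexes, each adjacent to all $bL$ clique vertices.
It occurs in $\D$ if it is a subgraph, not necessarily induced, of $G(D)$
for some $D \in \D$.
The pair $(b,k)$ is persistent if $H(b,k,L)$ occurs for every $L$.

The type of $\D$ is the lexicographically largest persistent pair.
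The type and the test numbers of an algebra $\A$ are those of $\D(\A)$.
\qed
\end{definition}

The type always exists.
The pair $(1,0)$ is persistent, since minors may have unused variables.
A clique has at most $q$ vertices, so there is a largest $b$ such that
$(b,0)$ is persistent.
For this $b$, only finitely many $(b,k)$ are persistent, since $H(b,L,L)$
contains $H(b+1,0,L)$.

\begin{Example}
\label{three}
Let $A=\{0,1\}$ and $n \geq 2$.

With addition modulo $2$, the nonempty counterexample sets are the
complements of linear hyperplanes.
Each conflict graph has at most one edge, so the type is $(1,0)$.
We have $\rho(n) \leq 2$, but $\tau(n)=n$, since the test sets are the
spanning sets.

With the operation $\vee$, each invalid equation is refuted by a unit
vector, so the edges of each conflict graph share a vertex.
Each unit vector is the only counterexample to some equation, such as
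$x_1 \vee \ldots \vee x_{n-1} = x_1 \vee \ldots \vee x_n$.
The type is $(1,1)$, and $\rho(n)=\tau(n)=n$.

With all Boolean operations, every relation is a counterexample set.
The type is $(2,0)$, and $\rho(n)=\tau(n)=2^n$.
\qed
\end{Example}

\begin{lemma}[Properties of minors]
\label{minors}
Let $\D$ be a closed class, and let $D \in \D$ be a relation on $V$.
\begin{enumerate}
\item \emph{Identifying.} \label{identify}
If some point of $D$ is constant on each fibre of $\pi$, then
$D^\pi \in \D$.
In particular, identifying two nonadjacent variables yields a member of
$\D$.
\item \emph{Preserving.} \label{preserve}
If $D^\pi \in \D$, then $\pi$ maps adjacent variables to distinct and
adjacent ones.
\item \emph{Contracting.} \label{contract}
For disjoint sets $Q_1,\ldots,Q_m \subseteq V$, some minor in $\D$
identifies only variables of the same $Q_l$ and turns each $Q_l$ into a
clique.
\item \emph{Trimming.} \label{trim}
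For $Y \subseteq V$, some minor in $\D$ keeps the variables of $Y$ and
maps all others into a set of $q$ new variables.
\item \emph{Gluing.} \label{glue}
Let $X_1,\ldots,X_b$ be disjoint nonempty sets of new variables, and let
$m := |X_1| \cdots |X_b|$.
Given at least $q^b m$ disjoint $b$-cliques of $G(D)$, some minor in $\D$
maps $m$ of them onto the $m$ transversals of $X_1,\ldots,X_b$ and keeps
all other variables.
In it, variables from different $X_i$ are adjacent.
A variable that was adjacent to all vertices of the given cliques is
adjacent to all of $X_1 \cup \ldots \cup X_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
A point that is constant on the fibres has the form $y \circ \pi$; this
shows~\ref{identify}.
If $u,v$ are adjacent, then $y(\pi(u)) \neq y(\pi(v))$ for all $y$ in the
nonempty set $D^\pi$; this shows~\ref{preserve}.
For~\ref{contract}, identify nonadjacent variables within a set $Q_l$ as
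long as there are any.
For~\ref{trim}, choose $p \in D$ and map each $v \notin Y$ to a new
variable $z_{p(v)}$.

For~\ref{glue}, choose $p \in D$ and order the vertices of each clique.
Some $m$ cliques carry the same $b$-tuple of values under $p$.
Index them by $X_1 \times \ldots \times X_b$, and map the $i$-th vertex of
the clique with index $(x_1,\ldots,x_b)$ to $x_i$.
Now apply~\ref{identify} and~\ref{preserve}.
\qed
\end{proof}

The remaining notions and results are needed only in the applications.

\begin{definition}[Conjunction, supernilpotence]
A polynomial function of $\A$ arises from a term function by fixing some
arguments.
An $m$-ary polynomial function $f$ is a conjunction if there are
$a \neq a'$ and $c \neq c'$ such that $f(a,\ldots,a)=c$, while $f(x)=c'$
for all other $x \in \{a,a'\}^m$.

The algebra $\A$ is supernilpotent \cite[Def.~2.1]{Aic19} if the following
holds for some $d \geq 1$.
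Split the arguments of any term function $f$ into $d+1$ tuples, and choose
a first and a second value for each tuple.
Suppose that switching the last tuple does not change $f$ as long as at
least one other tuple has its first value.
Then it does not change $f$ when all other tuples have their second values
either.
\qed
\end{definition}

\begin{theorem}[Known results]
\label{known}
\begin{enumerate}
\item \emph{Dual Ramsey theorem} \cite{GR71}. \label{ramsey}
Given $j \leq N$ and a finite number of colours, all sufficiently large $m$
have the following property.
For each colouring of the partitions of $[m]$ into $j$ blocks, there is a
partition into $N$ blocks all of whose coarsenings into $j$ blocks have the
same colour.
By repeated application, this can be achieved for all $j \leq N$ at once,
with a colour depending on $j$.
\item \emph{Finite members of a variety}
\cite[Ch.~II, Sect.~10--11]{BS81}. \label{birkhoff}
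If a finite algebra $\B$ satisfies all equations valid in the finite
algebra $\A$, then $\B$ is a homomorphic image of a subalgebra of a finite
power of $\A$.
\item \emph{Few term functions} \cite[Lemma~2.4]{Aic19}. \label{spectrum}
A finite algebra in a congruence modular variety is supernilpotent if it
has only $2^{n^{O(1)}}$ term functions of arity $n$.
\qed
\end{enumerate}
\end{theorem}

\section{Test Numbers of Finite Algebras}
\label{tests}

Let $P_{b,K}(n)$ be the set of all $x \in A^n$ for which $[n]$ can be cut
into at most $K$ intervals such that $x$ takes at most $b$ values on each
of them.
Such an $x$ is given by the cuts, a $b$-tuple of values for each interval,
and an index in $[b]$ for each position.
Hence
$$|P_{b,K}(n)| \leq n^{K-1} q^{bK} b^n .$$

\begin{theorem}[Growth of test numbers]
\label{main}
Let $\D$ be a closed class of type $(b,k)$, for instance $\D(\A)$ for a
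finite algebra $\A$.
Then
$$\rho(n) = \Theta(n^k b^n).$$
Moreover, there is a $K$ such that $P_{b,K}(n)$ is a test set for every
$n$.
Thus $\tau(n) = \Omega(n^k b^n)$ and $\tau(n) = O(n^{K-1} b^n)$.
\end{theorem}

The theorem follows from Lemmas~\ref{lower}, \ref{explicit},
and~\ref{random}.
For the rest of this section, we fix $\D$ and its type $(b,k)$.
Neither $(b+1,0)$ nor $(b,k+1)$ is persistent, so we can also fix $L$ such
that
\begin{equation}
\label{forbidden}
\mbox{neither $H(b+1,0,L)$ nor $H(b,k+1,L)$ occurs in $\D$.}
\end{equation}

\begin{lemma}[Lower bound]
\label{lower}
$\rho(n) = \Omega(n^k b^n)$.
\end{lemma}
\begin{proof}
Consider the ordered partitions $\Pi = (X_0,X_1,\ldots,X_b)$ of $[n-q]$ in
which $|X_0|=k$ and $X_1,\ldots,X_b$ are nonempty.
There are $\Theta(n^k b^n)$ of them.

Given $\Pi$, start from a member of $\D$ whose conflict graph contains
$H(b,k,q^b n^b)$.
Glue its cliques onto $X_1,\ldots,X_b$ by Lemma~\ref{minors}.\ref{glue},
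rename its apexes to the elements of $X_0$, and trim the remaining
variables by Lemma~\ref{minors}.\ref{trim}.
This yields $D_\Pi \in \D_n$ in which any two variables from different
parts of $\Pi$ are adjacent.

A point $x \in D_\Pi$ therefore has disjoint sets of values on the parts.
So $\Pi$ can be recovered from $x$ and a map $A \to \{0,\ldots,b\}$, and
each $x \in A^n$ lies in $D_\Pi$ for at most $(b+1)^q$ partitions $\Pi$.
For a weight function $w$ as in the definition of $\rho(n)$, the number of
partitions is thus at most
$$\sum_\Pi \sum_{x \in D_\Pi} w(x) \;\leq\; (b+1)^q \sum_{x \in A^n} w(x).$$
This proves the claim.
\qed
\end{proof}

\begin{lemma}[Explicit test sets]
\label{explicit}
If $H(b+1,0,L)$ does not occur in $\D$, then $P_{b,2L-1}(n)$ is a test set
for $\D_n$.
\end{lemma}
\begin{proof}
Let $D \in \D_n$.
Choose $p \in D$ and consecutive intervals $I_1,\ldots,I_m$ covering $[n]$
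such that $p$ takes at most $b$ values on each, with $m$ as small as
possible.
Identify variables that lie in the same interval and have the same value
under $p$.
Then contract the images of the sets $I_{2l-1} \cup I_{2l}$, for
$l \leq m/2$, to cliques by Lemma~\ref{minors}.\ref{contract}.
Let $D^\pi \in \D$ be the result, and choose $y \in D^\pi$.

The point $y \circ \pi \in D$ takes at most $b$ values on each interval.
If one of the cliques had at most $b$ vertices, it would do so on some
$I_{2l-1} \cup I_{2l}$ as well, contradicting the choice of $m$.
Hence $G(D^\pi)$ has $\lfloor m/2 \rfloor$ disjoint cliques with more than
$b$ vertices, and $m \leq 2L-1$.
\qed
\end{proof}

In Lemma~\ref{explicit}, each cut costs a factor $n$, and
Exm.~\ref{three} shows that such a loss can be unavoidable.
With random choices, we will have to pay this factor only $k$ times.
Define the constants
$$h := (2L+1)(k+1), \quad
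e := 2bLh, \quad
s := 4eh(k+1), \quad
M := q^b s^b .$$

\begin{definition}[Core, heavy variable]
A core of $D \in \D$ consists of disjoint sets $X_1,\ldots,X_b$ of $s$
variables each, such that variables from different $X_i$ are adjacent.
A variable, inside or outside the core, is heavy if it has at least $h$
neighbours in each $X_i$.
Otherwise it is light.
\qed
\end{definition}

Since $s \geq h$, a variable in $X_i$ is light if and only if it has fewer
than $h$ neighbours in $X_i$.

\begin{lemma}[Properties of cores]
\label{core}
For any core of any $D \in \D$, no $X_i$ contains $L$ disjoint edges, and
at most $k$ variables are heavy.
\end{lemma}
\begin{proof}
Given $L$ disjoint edges in $X_i$, add to each a separate variable from
every other set of the core.
This yields $H(b+1,0,L)$, contradicting~(\ref{forbidden}).

Suppose that $z_0,\ldots,z_k$ are distinct heavy variables.
By the choice of $h$, we can pick $2L$ neighbours of each $z_j$ in each
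$X_i$, all distinct and different from $z_0,\ldots,z_k$.
They form disjoint $b$-cliques $R_{jl}$, for $0 \leq j \leq k$ and
$l \in [2L]$, where $R_{jl}$ consists of neighbours of $z_j$.
Contract the sets $Q_l := R_{0l} \cup \ldots \cup R_{kl}$ to cliques by
Lemma~\ref{minors}.\ref{contract}.

By~(\ref{forbidden}), fewer than $L$ of these cliques have more than $b$
vertices.
So at least $L$ of them have at most $b$ vertices.
For such an index $l$, each $R_{jl}$ is mapped injectively into the clique
by Lemma~\ref{minors}.\ref{preserve}, and hence onto it.
The clique therefore has exactly $b$ vertices, all adjacent to each $z_j$.
We obtain $H(b,k+1,L)$, again contradicting~(\ref{forbidden}).
\qed
\end{proof}

We now merge the variables one by one with random variables of a core.
Whenever such a step could fail but does not, it adds an edge inside some
$X_i$.
Lemma~\ref{core} leaves room for only boundedly many such edges, however
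large $n$ is.

\begin{lemma}[Random test sets]
\label{random}
For each seed $r \in [s]^n$ there is a set $T_r \subseteq A^n$ of size
$O(n^k b^n)$, such that each $D \in \D_n$ meets $T_r$ for at least half of
the seeds.
Consequently, $\rho(n) = O(n^k b^n)$.
\end{lemma}
\begin{proof}
We describe a run that, given $D$ and $r$, either fails or outputs a point
of $D$.
It repeatedly replaces the current relation by a minor in $\D$.
Adjacency and heaviness always refer to the current relation.
By Lemma~\ref{minors}.\ref{preserve}, edges are never lost.
Choices left open below are made by a fixed rule that does not use $r$.

\smallskip
\emph{Phase 1: Collecting cliques.}
Scan the variables $1,2,\ldots$, keeping an open clique with fewer than $b$
vertices, which is initially empty.
If the next variable is adjacent to all its vertices, add it to the clique.
Otherwise, identify it with a vertex of the clique to which it is not
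adjacent.
When the open clique reaches $b$ vertices, put it aside and open an empty
one.
Stop as soon as $M$ cliques have been put aside.
If the variables run out earlier, fewer than $bM$ of them remain, and we go
directly to Phase~4.
Let $\ell$ be the number of variables scanned.

\smallskip
\emph{Phase 2: Building a core.}
Using Lemma~\ref{minors}.\ref{glue}, glue $s^b$ of the $M$ cliques to a
core with $X_i = \{i\} \times [s]$.
List the variables outside the core as $v_1,\ldots,v_N$, ordered by the
least original variable they represent.
We have $N \leq n$ and $N \leq n-\ell+bM$.

\smallskip
\emph{Phase 3: Absorbing.}
For $j=1,\ldots,N$, do the following.
If $v_j$ is heavy, skip it.
Otherwise, choose $i$ such that $v_j$ has fewer than $h$ neighbours in
$X_i$.
Let the \emph{target} $g$ be the core variable $(i,r_j)$ if that is light,
and the first light variable of $X_i$ if not.
The latter exists since $s>k$.
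\begin{itemize}
\item If $v_j$ has no light neighbour in $X_i$, it is not adjacent to $g$.
Identify it with $g$.
\item Otherwise, call the step \emph{risky}, and let $u$ be the first light
neighbour of $v_j$ in $X_i$.
If $g$ is adjacent to $v_j$ or to $u$, the run fails.
If not, then $g \neq u$.
Identify $v_j$ with $g$, and \emph{mark} the resulting new edge between $g$
and $u$.
\end{itemize}
The core variables stay distinct, so the core remains a core, and heavy
variables remain heavy.
By Lemma~\ref{core}, the skipped variables and the core variables that are
ever heavy number at most $k$ altogether.

\smallskip
\emph{Phase 4: Output.}
At most $bM+k$ variables remain.
Let $\pi$ be the composition of all maps applied so far.
Choose a point $y$ of the current relation $D^\pi$, and output
$y \circ \pi \in D$.

\smallskip
\emph{Probability of failure.}
Fix $D$, and draw $r$ uniformly.
Each successful risky step marks a different edge.
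Both ends of that edge were light just before the step, so each variable
lies on at most $h$ marked edges.
By Lemma~\ref{core}, a maximal matching of marked edges in $X_i$ has at
most $L-1$ edges, and its ends meet all marked edges in $X_i$.
Hence at most $2b(L-1)h < e$ edges get marked.
So a run has at most $e$ risky steps, including a failing one.

The values $r_1,\ldots,r_{j-1}$ determine whether step $j$ is risky and
which targets would make it fail.
There are fewer than $2h$ such targets, since $v_j$ and $u$ have fewer than
$h$ neighbours in $X_i$ each.
A given target results from at most $k+1$ values of $r_j$.
Conditioned on the past, a risky step therefore fails with probability at
most $2h(k+1)/s = 1/(2e)$.
Summing over the first, second, \ldots, $e$-th risky step, the run fails
with probability at most $1/2$.

\smallskip
\emph{Number of outputs.}
Now fix $r$, and let $T_r$ be the set of outputs as $D$ ranges over $\D_n$.
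An output can be reconstructed, without knowing $D$, from $r$ and the
following data.
\begin{enumerate}
\item The $\ell$ decisions of Phase~1.
At most $bM$ of them add a variable, and each of the others selects one of
at most $b-1$ vertices.
With $0^0:=1$, the number of possibilities is at most
$$c_\ell := \sum_{m=0}^{\min(\ell,bM)} \binom{\ell}{m} (b-1)^{\ell-m}.$$
\item The gluing map of Phase~2 and the point $y$ of Phase~4.
There are $O(1)$ possibilities.
\item The indices $i$ chosen in Phase~3, taking $i=1$ in skipped steps.
There are at most $b^N \leq b^{n-\ell+bM}$ possibilities.
\item At most $k$ events of the form ``$v_j$ is skipped'' or ``step $j$ is
the first at whose start the core variable $u$ is heavy''.
There are at most $(1+n+nbs)^k = O(n^k)$ possibilities.
\end{enumerate}
From $\sum_{\ell \geq m} \binom{\ell}{m} \xi^{\ell-m} = (1-\xi)^{-m-1}$
with $\xi = (b-1)/b$, we get
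$$\sum_{\ell \geq 0} c_\ell \, b^{-\ell}
= \sum_{m=0}^{bM} b^{-m} \, b^{m+1}
= b\,(bM+1).$$
Summing over $\ell$ thus gives $|T_r| = O(n^k b^n)$, uniformly in $r$.

Finally, put $w(x) := 2 \Pr_r[x \in T_r]$.
Each $D \in \D_n$ has weight at least
$2\Pr_r[D \cap T_r \neq \emptyset] \geq 1$, and the total weight is
$O(n^k b^n)$.
\qed
\end{proof}

This completes the proof of Thm.~\ref{main}.

\section{Application to Equational Theories}
\label{equational}

From now on, we consider only classes of the form $\D(\A)$.
First, we show that the list of growth rates in Thm.~\ref{main} cannot be
shortened for them.

\begin{theorem}[Realization of types]
\label{realize}
For all $b \geq 1$ and $k \geq 0$, some algebra of finite signature with at
most $2b+2$ elements has type $(b,k)$.
\end{theorem}
\begin{proof}
By Thm.~\ref{main}, it suffices to achieve $\rho(n)=\Theta(n^k b^n)$.
For $(1,0)$, see Exm.~\ref{three}.
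For $k=0$ and $b \geq 2$, take a $b$-element algebra in which all functions
are term functions, such as Post's algebra with maximum and successor
modulo $b$.
Then $\rho(n)=b^n$.

For $k \geq 1$, let $A := \{0,\ldots,b\} \times \{0,1\}$, and call the two
components \emph{label} and \emph{flag}.
All operations return the label $1$.
The flag of $x \vee y$ is the disjunction of the flags of $x$ and $y$.
For $i \in [b]$, the flag of $f_i(x)$ is $1$ iff the label of $x$ is not
$i$.
The flag of $g(x_1,\ldots,x_k)$ is $1$ iff all arguments have label $0$.
The flag of a non-variable term is then a disjunction of \emph{atoms}.
An atom is the flag of a variable, or the flag of $f_i$ or $g$ applied to
variables and to elements with label $1$.

Let $T$ consist of the assignments in which all but at most $k$ variables
have values in $[b] \times \{0\}$.
We claim that $T$ refutes each invalid equation.
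If one side is a variable, assign $(0,0)$ to it and $(1,0)$ to all others.
Otherwise, a counterexample makes all atoms of one side false and some atom
of the other side true.
Keep the values of the at most $k$ variables of that atom.
For all other variables, set the flag to $0$ and change a label $0$ to $1$.
No false atom becomes true, so we obtain a counterexample in $T$.
Hence $\rho(n) \leq |T| = O(n^k b^n)$.

Conversely, let $n>k$, and let $\lambda \in \{0,\ldots,b\}^n$ be zero at
exactly $k$ positions $j_1,\ldots,j_k$.
Let $t$ be the join of all $f_{\lambda_j}(x_j)$ with $\lambda_j \neq 0$.
The counterexamples to $t = t \vee g(x_{j_1},\ldots,x_{j_k})$ are exactly
the assignments with labels $\lambda$.
These sets are pairwise disjoint, so $\rho(n) \geq \binom{n}{k} b^{n-k}$.
\qed
\end{proof}

The simplest way to test is to draw all values uniformly and
independently.
For the semilattice of Exm.~\ref{three}, this guarantees a refutation
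probability of only $2^{-n}$, although $1/n$ is possible.
The next theorem tells exactly when uniform testing works.
The relevance of long conjunctions to such probabilities is known from the
study of equations over groups \cite{IKKW22}, and the counting step below
resembles the satisfiability coding lemma \cite{PPZ99}.

\begin{theorem}[Uniform testing]
\label{uniform}
For a finite algebra $\A$, the following are equivalent.
\begin{enumerate}
\item \label{u1} $\A$ has type $(1,0)$.
\item \label{u2} There is an $\varepsilon>0$ such that each invalid
equation, in any number of variables, is refuted by at least a fraction
$\varepsilon$ of all assignments.
\item \label{u3} The conjunctions of $\A$ have bounded arity.
\end{enumerate}
If these conditions fail, then for each $n>q$ some invalid equation in $n$
variables is refuted by at most a fraction $(1-1/q)^{n-q-1}$ of all
assignments.
\end{theorem}
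\begin{proof}
Suppose that the type $(b,k)$ differs from $(1,0)$.
Then $(1,1)$ is persistent.
This is clear for $b=1$; for $b \geq 2$, glue disjoint edges to a star by
Lemma~\ref{minors}.\ref{glue}.
Trimming yields $D \in \D_n$ in which one variable has $n-q-1$ neighbours.
This proves the last claim, and also that \ref{u2} implies \ref{u1}.

Let $t_1,t_2$ be terms in $x_1,\ldots,x_m$ and further variables $\vec z$.
Call them an \emph{$m$-spike} if there are $a \neq a'$ and values $\vec c$
for $\vec z$ such that the pair of their values at $(a,\ldots,a,\vec c)$
differs from the pair at $(x,\vec c)$ for every other
$x \in \{a,a'\}^m$.
By identifying those variables of $\vec z$ that have equal values, and
adding unused ones, we may assume that $\vec z$ has length $q$.
It remains to show two things: there are $m$-spikes for arbitrarily large
$m$ if \ref{u2} or \ref{u3} fails, and in that case both \ref{u1} and
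\ref{u3} fail.

\smallskip
\emph{Finding spikes.}
An $m$-ary conjunction yields an $m$-spike with $t_1$ and $t_2$ identical.
Now suppose that \ref{u2} fails.
Given $m$, choose an invalid equation $t_1=t_2$ in some number $n$ of
variables whose counterexample set satisfies $|D| < q^{n-mq^2}$.

We split $A^n$ into subcubes that all meet $D$, beginning with $A^n$
itself.
For $v=1,\ldots,n$, treat each current subcube $C$ as follows.
If $v$ takes all $q$ values on $C \cap D$, split $C$ according to the value
of $v$.
Otherwise, leave $C$ as it is.
In the end, there are at most $|D|$ subcubes, so one of them, say $C$, has
more than $mq^2$ unfixed variables.
Each unfixed variable $v$ has a value $a'_v$ that it never takes on
$C \cap D$.

Choose $p \in C \cap D$.
Some $m$ unfixed variables have the same pair $(p(v),a'_v) =: (a,a')$.
Give all other variables their values under $p$.
Then $t_1$ and $t_2$ differ if all $m$ variables have the value $a$, and
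they agree as soon as one has the value $a'$.
This is an $m$-spike.

\smallskip
\emph{Using spikes.}
Let $L \geq q$, and take an $m$-spike with $m$ sufficiently large.
Order the blocks of each partition of $[m]$ by their least elements.
Colour a partition $B_1,\ldots,B_j$ with $j \leq q$ by the pair of
$(j+q)$-ary term functions obtained from $t_1,t_2$ by substituting $y_i$
for all $x_v$ with $v \in B_i$.
The number of colours is bounded in terms of $q$.
By Thm.~\ref{known}.\ref{ramsey}, there is a partition into $L+1$ blocks
whose coarsenings into $j$ blocks have the same colour, for each
$j \leq q$.

Substituting $y_1,\ldots,y_{L+1}$ according to this partition gives terms
$t'_1,t'_2$.
Suppose that $y \in A^{L+1}$ has the distinct entries $d_1,\ldots,d_j$, in
order of first occurrence.
Then the values of $t'_1,t'_2$ at $(y,\vec z)$ are obtained by applying the
common colour for $j$ to $(d_1,\ldots,d_j,\vec z)$.
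So they depend on $y$ only through the list $d_1,\ldots,d_j$.

By the spike property, one of the two terms, say $t'$, has different values
at $(a,\ldots,a,a,\vec c)$ and at $(a,\ldots,a,a',\vec c)$.
Hence $t'(a,y_2,\ldots,y_{L+1},\vec c)$ is an $L$-ary conjunction.
Moreover, the equation
$$t'(y_1,\ldots,y_L,y_{L+1},\vec z) = t'(y_1,\ldots,y_L,y_1,\vec z)$$
is invalid, but holds whenever $y_{L+1}$ has the same value as one of
$y_1,\ldots,y_L$.
Its conflict graph therefore contains $H(1,1,L)$.
Since $L$ was arbitrarily large, \ref{u1} and \ref{u3} both fail.
\qed
\end{proof}

Together with Thm.~\ref{main}, this shows the following.
If any distributions guarantee a refutation probability that is not
$O(1/n)$, then the uniform ones guarantee a constant probability.

Unlike Thm.~\ref{main}, this is special to equations.
Consider the relations ``at least 90\% of the variables have the value
$a$'' together with their minors.
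They form a closed class with $\rho(n)=1$, although their densities come
arbitrarily close to $0$.

\begin{corollary}[Supernilpotent algebras]
\label{super}
Every finite supernilpotent algebra has type $(1,0)$.
A finite algebra in a congruence modular variety either is supernilpotent
or has $\rho(n)=\Omega(2^n)$.
\end{corollary}
\begin{proof}
A conjunction of arity greater than $d$ violates the supernilpotence
condition for $d$.
To see this, give $d+1$ of its arguments the first value $a'$ and the
second value $a$, fix the others to $a$, and put all fixed arguments into
the first tuple.
The first claim now follows from Thm.~\ref{uniform}.

An $n$-ary term function is determined by its values on a test set, so
there are at most $q^{\tau(n)}$ of them.
If $b=1$, this is $2^{n^{O(1)}}$ by Thm.~\ref{main}, and
Thm.~\ref{known}.\ref{spectrum} applies.
If $b \geq 2$, then $\rho(n)=\Omega(2^n)$.
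\qed
\end{proof}

\section{Application to Theorem Proving}
\label{proving}

Adapting a notion of \cite[Sect.~5]{Bur02}, call a finite algebra $\A$ a
\emph{prototype} for a set $E$ of equations if the equations valid in
$\A$, in any number of variables, are exactly the consequences of $E$.
A finite class of finite algebras can be replaced by its product for this
purpose.

A \emph{tester} for $\A$ is a randomized strategy that is given $n$ and
chooses assignments one after the other.
It is told only whether each of them refutes an unknown equation in $n$
variables.
For every such equation, it has to decide validity correctly with
probability at least $2/3$.
Neither adaptive choices nor a change of prototype saves more than a
constant factor.

\begin{corollary}[Proving by testing]
\label{prototype}
All finite prototypes for $E$ have the same type $(b,k)$.
For each of them, the least worst-case number of tests made by a tester is
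$\Theta(n^k b^n)$.
\end{corollary}
\begin{proof}
Let $\A$ and $\B$ be prototypes.
By Thm.~\ref{known}.\ref{birkhoff}, $\B$ is a homomorphic image of a
subalgebra of some $\A^m$.
Lift each assignment in $\B$ to that subalgebra, and project it to $m$
assignments in $\A$.
If the former refutes an equation, so does one of the latter.
Passing its weight on to each of them shows
$\rho_{\A}(n) \leq m\,\rho_{\B}(n)$.
By symmetry and Thm.~\ref{main}, the types agree.

Making $\lceil 2\rho(n) \rceil$ independent draws from an optimal
distribution misses a given nonempty counterexample set with probability at
most $\exp(-2)<1/3$.
Conversely, run a tester on a valid equation, and let $w(x)$ be three times
the probability that it tests $x$.
On an equation with counterexample set $D \neq \emptyset$, it behaves in
the same way until it tests a point of $D$.
The two probabilities of acceptance differ by at least $1/3$, so $D$ has
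weight at least $1$.
Hence the expected number of tests on the valid equation is at least
$\rho(n)/3$.
\qed
\end{proof}

This lower bound concerns testing only.
A procedure that inspects the equation may well be faster.

The construction of \cite[Sect.~3]{Bur02} intersects one grammar for each
of the $q^n$ assignments.
For universal equations, the assignments of any test set are enough.
If $b=1$, a polynomial test set for all $n$ at once can be certified by a
finite computation.

\begin{corollary}[Computing test sets]
\label{compute}
There is a procedure that, given a finite algebra $\A$ of finite signature,
halts if and only if $\tau(n)$ is bounded by a polynomial.
It then returns a $K$ such that $P_{1,K}(n)$ is a test set for all $n$.
For each such $\A$, validity of equations is decidable in polynomial time,
and a regular tree grammar for the valid equations in $n$ variables can be
computed in time $2^{n^{O(1)}}$.
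\end{corollary}
\begin{proof}
By Thm.~\ref{main}, $\tau(n)$ is polynomially bounded iff $b=1$, that is,
iff some $H(2,0,L)$ does not occur.
By Lemma~\ref{minors}.\ref{trim}, if this graph occurs at all, it does so
for an equation in $2L+q$ variables.
This can be decided by computing all term functions of that arity.
Try $L=1,2,\ldots$, and return $K:=2L-1$ for the first $L$ for which the
graph does not occur.
This is correct by Lemma~\ref{explicit}.

An equation in $n$ variables can now be decided by evaluating it on
$T := P_{1,K}(n)$.
For the grammar, compute the subalgebra $F$ of $\A^T$ generated by the
value vectors of the variables $x_1,\ldots,x_n$.
It has at most $q^{|T|}$ elements, and an equation is valid iff both sides
have the same value in $F$.
Take a nonterminal $N_u$ for each $u \in F$.
Give it the alternative $x_i$ if $u$ is the vector of $x_i$, and the
alternative $f(N_{u_1},\ldots,N_{u_m})$ if $f(u_1,\ldots,u_m)=u$.
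The start symbol has the alternatives $N_u = N_u$ for $u \in F$.
\qed
\end{proof}

\begin{Example}
The semilattice of Exm.~\ref{three} is a prototype for associativity,
commutativity, and idempotency.
Its $n$ unit vectors decide every conjecture in $n$ variables.
By Cor.~\ref{prototype}, no tester for any finite prototype gets by with
$o(n)$ tests.
By Thm.~\ref{uniform}, uniformly drawn tests may need exponentially many
attempts in each of these prototypes.

For Abelian groups of exponent $2$, on the other hand, $20$ uniform tests
in the two-element group miss a given false conjecture with probability
below $10^{-6}$, whatever $n$ is.
Certainty still takes $n$ tests.
\qed
\end{Example}

\end{document}
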